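\documentclass[review]{elsarticle}

\usepackage{hyperref}
\usepackage{amssymb,mathtools,amsthm,algorithm,algpseudocode}
\biboptions{authoryear}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}

\begin{frontmatter}

\title{A short proof of local convergence for mean-variance value iteration in discounted Markov decision processes}
\author{Claude}
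\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the theorem of Ma, Ma and Xia that the discounted mean-variance value iteration converges to a local optimum. We derive finite termination, the Bellman local-optimality equation and local optimality from one elementary inequality, without a performance difference formula or a derivative formula. The idea is to apply a step of the algorithm to the competing policy: the step cannot make the competitor worse, and from a nearby competitor it leads to a policy no better than the output. The original paper treats two notions of local optimality as equivalent. We prove the theorem unconditionally for the Bellman notion. For the mixed-policy notion we prove it under a necessary and sufficient condition, which holds for all but finitely many risk-aversion parameters, and we give a one-state example in which it fails. Finally, we extend the result to a positive stopping threshold, whose effect the original proof neglects.
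\end{abstract}

\end{frontmatter}

\section{Introduction}

Since \citet{Markowitz1952}, a standard way to balance profit against risk has been to subtract a multiple of the variance from the mean. In a Markov decision process (MDP), this criterion does not obey the principle of dynamic programming (DP), because deviations are measured from a mean that depends on the entire policy \citep{Filar1989}. A common remedy freezes the mean at a trial value, called the pseudo mean, solves the resulting standard MDP, and resets the trial value to the mean of the solution. The discounted mean-variance value iteration (DMVVI) of \citet{Ma2022} is of this kind. Their main result, Theorem~3.5, states that it converges to a local optimum.

Several works analyze such schemes. \citet{Xia2016,Xia2020} introduces the pseudo mean for average MDPs and studies policy iteration through performance difference and derivative formulas. \citet{Ma2022} develop both formulas for the discounted problem, and combine them with an ascent argument and an unreachability lemma. \citet{Zhang2021} view the scheme as block coordinate ascent, and obtain monotone improvement and, under compactness and smoothness assumptions, a subsequence of vanishing gradients. \citet{XiaMa2023} use a dominance inequality to build a global algorithm for average MDPs. They also observe that a fixed point need not be a local optimum of the outer problem in the pseudo mean. \citet{XiaYu2025} treat finite horizons. For team stochastic games, \citet{HuXia2025} resume policy improvement whenever an alternative with zero derivative violates a mean-invariance condition, and thereby obtain a local equilibrium.

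Two questions arise from this literature. The first is whether the sensitivity formulas are needed at all. The second is what exactly is true of the DMVVI. The proof of \citet{Ma2022} assumes that the inner problems are solved exactly, and it ends by showing that directional derivatives are nonpositive. When a derivative is zero, this does not establish a local maximum.

We make two contributions. First, Theorem~\ref{thm:main} recovers everything that the original argument establishes, with no added assumption, and decides exactly when the output is a local optimum in the mixed policy space. Its proof uses only textbook DP and Lemma~\ref{lem:compare}, which takes two lines. The termination step is the usual ascent argument. The simplification is that the same ascent inequality, applied to a competitor, also proves local optimality, so the two sensitivity formulas and the unreachability lemma drop out. Second, in a supplement that the short proof does not use, Theorem~\ref{thm:threshold} covers the algorithm with a positive stopping threshold. We do not prove the unconditional mixed-policy statement, because it is false.

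Section~2 fixes the model and recalls the DP facts that we use. Section~3 contains the proofs. Section~4 gives two examples showing that our conditions cannot be omitted, and Section~5 concludes.

\section{Problem formulation}

Let $\cM=\langle S,A,r,p,\mu,\alpha\rangle$ be an MDP with finite state space $S$, finite nonempty action sets $A(x)$, reward $r(x,a)$, transition probabilities $p(y\mid x,a)$, initial distribution $\mu$ (a row vector $\bmu$), and discount factor $\alpha\in(0,1)$. Let $\Pi$ be the set of stationary randomized policies, and $D\subseteq\Pi$ the finite set of deterministic ones. A policy $\pi$ has a transition matrix $\bP_\pi$, and it turns a function $h(x,a)$ into the vector $\mathbf{h}_\pi$ with entries $\sum_a\pi(a\mid x)h(x,a)$.

Fix a risk-aversion parameter $\beta>0$. For a pseudo mean $\lambda\in\mathbb{R}$, the pseudo reward is $f_\lambda=r-\beta(r-\lambda)^2$. We write $\bv_\pi$, $\bw_\pi$ and $\bu_{\lambda,\pi}$ for the normalized value function
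\begin{equation}\label{eq:value}
(1-\alpha)(\mathbf{I}-\alpha\bP_\pi)^{-1}\mathbf{h}_\pi
\end{equation}
with $h=r$, $h=r^2$ and $h=f_\lambda$, respectively.

As in \citet{Bisi2020} and \citet{Zhang2021}, we regard the criterion as a statistic of one random reward. Start the process from $\mu$, and let $R$ be the reward received at an independent random epoch that equals $t\geq1$ with probability $(1-\alpha)\alpha^{t-1}$. The discounted mean, variance and mean-variance are
\[
\eta_\pi=\mathbb{E}^\pi\{R\}=\bmu\bv_\pi,\qquad
\zeta_\pi=\mathbb{E}^\pi\{(R-\eta_\pi)^2\},\qquad
\xi_\pi=\eta_\pi-\beta\zeta_\pi,
\]
and the aim is to maximize $\xi$.

For $d,d'\in D$ and $\delta\in[0,1]$, the mixed policy $d^{\delta,d'}\in\Pi$ uses $d'$ with probability $\delta$ at each epoch, and $d$ otherwise. By Cramer's rule in \eqref{eq:value}, its mean and mean-variance are rational functions of $\delta$ with no pole in $[0,1]$.

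Replacing $r$ by $f_\lambda$ gives a standard MDP $\cM_\lambda$, with Bellman operators
\[
\cL_{\lambda,\pi}\bu=(1-\alpha)\mathbf{f}_{\lambda,\pi}+\alpha\bP_\pi\bu,\qquad
\cL_\lambda\bu=\max_{d\in D}\cL_{\lambda,d}\bu ,
\]
where the maximum is componentwise. A policy is \emph{greedy} for $(\lambda,\bu)$ if it attains this maximum at every state. We use the following facts \citep[Chapter~6]{Puterman1994}. Both operators are $\alpha$-contractions in the maximum norm $\|\cdot\|$. Their fixed points $\bu_{\lambda,\pi}$ and $\bu^*_\lambda$ satisfy
\begin{equation}\label{eq:dp}
\bu_{\lambda,\pi}\leq\bu^*_\lambda,\qquad \pi\in\Pi,
\end{equation}
with equality if and only if $\pi$ is greedy for $(\lambda,\bu^*_\lambda)$. Let $D(\lambda)$ be the nonempty set of deterministic policies attaining equality. A mixture of two of them is greedy, so it also attains equality.

\section{Comparison inequality and discounted mean-variance value iteration}

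We first state the inequality on which the proof rests. We then recall the algorithm and prove its local convergence. The last subsection deals with the stopping threshold.

\subsection{Comparison inequality}

The next lemma is the bias-variance identity \citep[Lemma~3.1]{Ma2022} combined with \eqref{eq:dp}. Its counterpart for deterministic policies in average MDPs is inequality~(24) of \citet{XiaMa2023}.

\begin{lemma}[Comparison inequality]\label{lem:compare}
For $\lambda\in\mathbb{R}$, $d\in D(\lambda)$ and $\pi\in\Pi$,
\[
\xi_\pi-\beta(\eta_\pi-\lambda)^2\;\leq\;\xi_d-\beta(\eta_d-\lambda)^2 .
\]
Equality holds when $\pi$ is a mixture of two policies in $D(\lambda)$.
\end{lemma}

\begin{proof}
Since $\mathbb{E}^\pi\{(R-\lambda)^2\}=\zeta_\pi+(\eta_\pi-\lambda)^2$, the left side is $\mathbb{E}^\pi\{R-\beta(R-\lambda)^2\}=\bmu\bu_{\lambda,\pi}$. Likewise, the right side is $\bmu\bu^*_\lambda$. Apply \eqref{eq:dp}.
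\end{proof}

\subsection{Discounted mean-variance value iteration}

The inner loop of the DMVVI solves $\cM_\lambda$ by value iteration, and the outer loop replaces $\lambda$ by the mean of the solution. As in the proof of \citet{Ma2022}, we take the inner solution to be exact in this subsection. From any $\lambda_0\in\mathbb{R}$, the algorithm then computes
\begin{equation}\label{eq:dmvvi}
d_k\in D(\lambda_k),\qquad \lambda_{k+1}=\eta_{d_k},\qquad k=0,1,\ldots,
\end{equation}
with arbitrary choices among ties. It stops at the first $K$ with $\lambda_{K+1}=\lambda_K$, and returns $d_K$. The two notions of local optimality in \citet{Ma2022} are as follows.

\begin{definition}[Local optimality]\label{def:local}
A policy $d\in D$ is a local optimum in the mixed policy space if $\xi_{d^{\delta,d'}}\leq\xi_d$ for every $d'\in D$ and all sufficiently small $\delta>0$.
\end{definition}

\begin{definition}[Bellman local-optimality equation]\label{def:bellman}
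A policy $d\in D$ satisfies the Bellman local-optimality equation if $\bu=\bu_{\eta_d,d}$ solves $\bu=\cL_{\eta_d}\bu$, that is, if $d\in D(\eta_d)$.
\end{definition}

\begin{theorem}[Local convergence of DMVVI]\label{thm:main}
The iteration \eqref{eq:dmvvi} stops after finitely many steps. Let $d$ be its output and $\eta=\eta_d$.
\begin{enumerate}
\item[(i)] The policy $d$ satisfies the Bellman local-optimality equation, and for every $d'\in D$ the derivative of $\xi_{d^{\delta,d'}}$ at $\delta=0$ is nonpositive.
\item[(ii)] The policy $d$ is a local optimum in the mixed policy space if and only if
\begin{equation}\label{eq:invariance}
\eta_{d'}=\eta\quad\text{for all } d'\in D(\eta).
\end{equation}
In that case, $\xi_\pi\leq\xi_d$ for every $\pi\in\Pi$ whose mean is sufficiently close to $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Taking $\lambda=\eta_\pi$ in Lemma~\ref{lem:compare} shows that a step of the algorithm from \emph{any} policy $\pi$ is an ascent step:
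\begin{equation}\label{eq:ascent}
\xi_\pi+\beta(\eta_{d'}-\eta_\pi)^2\leq\xi_{d'},\qquad d'\in D(\eta_\pi).
\end{equation}
In particular, $\xi_{d_{k-1}}+\beta(\lambda_{k+1}-\lambda_k)^2\leq\xi_{d_k}$. Thus $\xi_{d_k}$ increases strictly as long as $\lambda_{k+1}\neq\lambda_k$, and the iteration stops because $D$ is finite.

(i) The stopping rule gives $d\in D(\eta)$, which is the Bellman local-optimality equation. Taking $\lambda=\eta$ in Lemma~\ref{lem:compare} now gives
\begin{equation}\label{eq:quadratic}
\xi_\pi-\xi_d\leq\beta(\eta_\pi-\eta)^2,\qquad \pi\in\Pi .
\end{equation}
For $\pi=d^{\delta,d'}$ the right side is $O(\delta^2)$, so the derivative is nonpositive.

(ii) Each of the finitely many policies in $D\setminus D(\eta)$ has a strictly smaller value than $d$ at some state of $\cM_\eta$. Since $\bu_{\lambda,\pi}$ is continuous in $\lambda$,
\begin{equation}\label{eq:stable}
D(\lambda)\subseteq D(\eta)\quad\text{for all $\lambda$ near $\eta$.}
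\end{equation}
Assume \eqref{eq:invariance}, let $\eta_\pi$ be near $\eta$, and take a step from $\pi$ to some $d'\in D(\eta_\pi)$. Then $\eta_{d'}=\eta$ by \eqref{eq:stable} and \eqref{eq:invariance}, so \eqref{eq:ascent} and \eqref{eq:quadratic} give
\[
\xi_\pi\leq\xi_{d'}\leq\xi_d .
\]
This covers the mixed policies with small $\delta$, whose means tend to $\eta$.

Conversely, let $d'\in D(\eta)$ have $\eta_{d'}\neq\eta$. For $\pi=d^{\delta,d'}$, equality holds in \eqref{eq:quadratic}, and $\eta_\pi$ is a nonconstant rational function of $\delta$. Hence $\xi_\pi>\xi_d$ for all but finitely many $\delta$, and $d$ is not a local optimum.
\end{proof}

\begin{remark}[Breaking ties]\label{rem:ties}
Suppose that in \eqref{eq:dmvvi} we choose a policy with $\eta_{d_k}\neq\lambda_k$ whenever $D(\lambda_k)$ contains one. Then the iteration can stop only where \eqref{eq:invariance} holds. With this rule, the output is a local optimum in both senses for every MDP, every $\beta$ and every $\lambda_0$.
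\end{remark}

\begin{remark}[Origin of the ideas]
Condition \eqref{eq:invariance} and the rule in Remark~\ref{rem:ties} correspond to the mean-invariance test and restart of \citet{HuXia2025}, and we claim no priority for them. Ties play the same role in polyhedral difference-of-convex programming \citep{PhamDinh1997} and in $K$-means clustering \citep{Li2025}. The proof of (ii) adapts the familiar principle that an attracting fixed point of an ascent method is a local maximum.
\end{remark}

Even without a tie-breaking rule, \eqref{eq:invariance} rarely fails. Call $\lambda$ \emph{regular} if all policies in $D(\lambda)$ have the same vector $\bv_d$. Regularity of $\eta$ implies \eqref{eq:invariance}.

\begin{lemma}[Finitely many exceptional parameters]\label{lem:generic}
Fix $\cM$ and $\lambda_0$. For all but finitely many $\beta>0$, every pseudo mean that \eqref{eq:dmvvi} can visit is regular. For these $\beta$, every possible output is a local optimum in both senses.
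\end{lemma}

\begin{proof}
The pseudo means lie in the finite set $\{\lambda_0\}\cup\{\eta_d:d\in D\}$, which does not depend on $\beta$. If a point $\lambda$ of this set is not regular, there are $d,d'\in D(\lambda)$ and $x\in S$ with $c=v_d(x)-v_{d'}(x)\neq0$. The equality $u_{\lambda,d}(x)=u_{\lambda,d'}(x)$ reads
\[
c=\beta\,[w_d(x)-w_{d'}(x)-2\lambda c].
\]
Each of the finitely many tuples $(\lambda,d,d',x)$ therefore accounts for at most one $\beta$.
\end{proof}

\subsection{Positive stopping threshold}

We now go beyond the original proof and allow the inner loop to stop early. For a pair of vectors $\bz=(\bv,\bw)$, put
\begin{align*}
U_\lambda(\bz)&=\bv-\beta(\bw-2\lambda\bv+\lambda^2\mathbf{e}),\\
\cT_d\bz&=\big((1-\alpha)\mathbf{r}_d+\alpha\bP_d\bv,\ (1-\alpha)\mathbf{r}_d^2+\alpha\bP_d\bw\big),
\end{align*}
where $\mathbf{e}$ is the vector of ones and the square is componentwise. Then
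\[
U_\lambda(\bv_d,\bw_d)=\bu_{\lambda,d},\qquad
U_\lambda(\cT_d\bz)=\cL_{\lambda,d}U_\lambda(\bz).
\]
In this notation, Algorithm~4 of \citet{Ma2022} is Algorithm~\ref{alg:dmvvi} below.\footnote{The test may also use the $1$-norm or the $2$-norm. The proof needs only that the test norm dominates the maximum norm and tends to zero with it.} We call one execution of the inner loop body a \emph{sweep}.

\begin{algorithm}[ht]
\caption{The DMVVI with threshold $\theta$}\label{alg:dmvvi}
\begin{algorithmic}[1]
\Require $\theta>0$; $\lambda'=\lambda_0$ and $\lambda\neq\lambda'$; initial $\bu$, $\bz=(\bv,\bw)$ and $\bz'=(\bv',\bw')$ for which the first inner loop is entered
\Ensure The policy $d$ and the estimate $\bmu\bu$
\While{$\lambda'\neq\lambda$}
  \State $\lambda\gets\lambda'$
  \While{$\|\bu-U_\lambda(\bz')\|>\theta$ \textbf{or} $\|\bv'-\bv\|>\theta$}
    \State $\bz\gets\bz'$; \ $\bu\gets U_\lambda(\bz)$
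    \State Choose $d\in D$ greedy for $(\lambda,\bu)$; \ $\bz'\gets\cT_d\bz$
  \EndWhile
  \State $\lambda'\gets\bmu\bv'$
\EndWhile
\end{algorithmic}
\end{algorithm}

At a regular pseudo mean, the operators $\cT_d$ of all optimal policies share one fixed point. \citet{Kaya2026} use a condition of the same type to control second moments along value iteration.

\begin{theorem}[Local convergence with a positive threshold]\label{thm:threshold}
Suppose that the pseudo means $\lambda_0,\ldots,\lambda_K$ of \eqref{eq:dmvvi} are regular, as is the case for all but finitely many $\beta$. For all sufficiently small $\theta>0$, Algorithm~\ref{alg:dmvvi} halts. Its output $d$ is a local optimum in both senses, and $\bmu\bu=\xi_d+O(\theta)$. The bound on $\theta$ and the implied constant depend only on $\cM$, $\beta$ and $\lambda_0$.
\end{theorem}

\begin{proof}
The policies in $D(\lambda_k)$ share $\bv_d$ and $\bu_{\lambda_k,d}$, and hence also $\bw_d$. Write $\bz_k$ for their common pair $(\bv_d,\bw_d)$. Then
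\begin{equation}\label{eq:contract}
\|\cT_d\bz-\bz_k\|\leq\alpha\|\bz-\bz_k\|,\qquad d\in D(\lambda_k).
\end{equation}
As in \eqref{eq:stable}, $D(\lambda)\subseteq D(\lambda_k)$ for $\lambda$ near $\lambda_k$, so $\bu^*_\lambda=U_\lambda(\bz_k)$ there. Strict inequalities between action values survive small perturbations, so
\begin{equation}\label{eq:greedy}
\text{$d$ greedy for $(\lambda,\bu)$ near $(\lambda_k,\bu^*_{\lambda_k})$}
\quad\Longrightarrow\quad d\in D(\lambda_k).
\end{equation}

First, we show that the algorithm follows \eqref{eq:dmvvi}. Number the inner loops from $0$, and suppose that loop $k\leq K$ is entered with $\lambda=\lambda_k+O(\theta)$, as holds for $k=0$. Within this loop, $\bu$ undergoes value iteration for $\cM_\lambda$. If the loop ran forever, then $\bu\to\bu^*_\lambda$, and \eqref{eq:greedy} and \eqref{eq:contract} would give $\bz,\bz'\to\bz_k$. Both tested norms would tend to zero, a contradiction.

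On exit, $U_\lambda(\bz')=\cL_\lambda\bu$ is within $\theta$ of $\bu=U_\lambda(\bz)$. By contraction, both are within $\theta/(1-\alpha)$ of $U_\lambda(\bz_k)$, and so $d\in D(\lambda_k)$ by \eqref{eq:greedy}. Similarly, $\|\bv'-\bv\|\leq\theta$ puts $\bv$ and $\bv'$ within $\theta/(1-\alpha)$ of $\bv_d$. Solving the formula for $U_\lambda$ for $\bw$ and $\bw'$, we obtain
\[
\bz=\bz_k+O(\theta),\qquad \bz'=\bz_k+O(\theta),\qquad \lambda'=\lambda_{k+1}+O(\theta).
\]
If $k<K$ and $\theta$ is small, then $\lambda'\neq\lambda$. Since $\bmu U_s(\bz_k)=\xi_{d_k}-\beta(\lambda_{k+1}-s)^2$ for every real $s$, we also have
\[
\|U_{\lambda'}(\bz')-\bu\|\geq\bmu\big(U_{\lambda'}(\bz')-\bu\big)
=\beta(\lambda_{k+1}-\lambda_k)^2+O(\theta)>\theta .
\]
Thus loop $k+1$ is entered, and the induction proceeds to the end of loop $K$.

Second, we show that the algorithm stays there and halts. At the end of loop $K$, the distances $|\lambda-\lambda_K|$, $\|\bz-\bz_K\|$ and $\|\bz'-\bz_K\|$ have a common bound $\rho=O(\theta)$. This bound persists. By \eqref{eq:greedy} and \eqref{eq:contract}, each further sweep chooses $d\in D(\lambda_K)$ and multiplies $\|\bz'-\bz_K\|$ by at most $\alpha$. Since $\lambda_{K+1}=\lambda_K$, each update of the pseudo mean satisfies $|\bmu\bv'-\lambda_K|\leq\|\bz'-\bz_K\|$.

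If there were infinitely many sweeps, then $\bz,\bz'\to\bz_K$, and $\lambda$ would either be eventually constant or tend to $\lambda_K$. In both cases the two tested norms would tend to zero, which is impossible. After the last sweep $\bv'$ is fixed, so the outer loop ends within one further pass.

The output has $d\in D(\lambda_K)$, $\eta_d=\lambda_K$ and $\bmu\bu=\xi_d+O(\theta)$. It is therefore a possible output of \eqref{eq:dmvvi}, and it satisfies \eqref{eq:invariance} by regularity. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Numerical examples}

Both examples can be checked by hand. They use $\beta=1$ and any $\alpha\in(0,1)$.

\subsection{Bellman equation versus local optimality}

Take one state and two actions $a\in\{0,1\}$, with reward $a$. Then $f_\lambda(1)-f_\lambda(0)=2\lambda$. Let $d$ choose action $0$ and $d'$ choose action $1$. Since $\eta_d=0$ and $d\in D(0)$, the policy $d$ satisfies the Bellman local-optimality equation, and \eqref{eq:dmvvi} can return it from $\lambda_0=-1$. However,
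\[
\xi_{d^{\delta,d'}}=\delta-\delta(1-\delta)=\delta^2>0=\xi_d,\qquad 0<\delta\leq1 .
\]
Hence Definitions~\ref{def:local} and~\ref{def:bellman} are not equivalent.

A positive threshold does not help. Start Algorithm~\ref{alg:dmvvi} with $\lambda_0=-1$ and $v'=-1$. After $n$ sweeps $v'=-\alpha^n$, so $\lambda$ stays negative and action $0$ is always the only greedy action. Each sweep multiplies $\bz'$ by $\alpha$, so the algorithm halts as in the preceding proof. It returns $d$ for every $\theta>0$. Thus Theorem~3.5 of \citet{Ma2022}, read in the mixed policy space, needs a qualification such as \eqref{eq:invariance}.

\subsection{An inner loop that never ends}

Take three states $x,y_0,y_1$. At $x$, action $a\in\{0,1\}$ earns $a$ and leads to $y_a$. The states $y_0$ and $y_1$ earn nothing and lead to each other. For $\lambda_0=0$, the pseudo reward vanishes identically, so all policies are optimal and $\lambda_0$ is not regular.

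Start with $\bv'=\mathbf{0}$ and with $\bw'$ the indicator of $y_0$. On $\{y_0,y_1\}$ we always have $v=0$ and $u=-w$, and each sweep swaps the two entries of $w$ and multiplies them by $\alpha$. The greedy action at $x$ is therefore $1,0,1,0,\ldots$, and $v'(x)$ alternates between $1-\alpha$ and $0$. For every $\theta<1-\alpha$, the first inner loop never ends. Regularity cannot be omitted from Theorem~\ref{thm:threshold}, even for termination.

\section{Summary and outlook}

We have reduced the convergence theorem for the DMVVI to one comparison inequality, evaluated at the mean of a competitor and at the mean of the output. With exact inner solutions, the algorithm always stops at a solution of the Bellman local-optimality equation. That solution is a local optimum in the mixed policy space precisely when the optimal policies of the last inner problem share their mean. For all but finitely many risk-aversion parameters this is automatic, and the conclusion survives a small positive threshold.

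Our argument relies on solving each inner problem exactly or to high accuracy. It does not cover the optimistic value iteration of \citet{Ma2022}, which updates the pseudo mean after every sweep. Conditions for the convergence of that variant are a natural subject for further work.

\end{document}
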